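# Impulse Control of Lévy Processes: When Standard Brownian Motion Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which Lévy noises are cheaper to control by impulses than standard Brownian motion. The noises have finite mean, the intervention cost is translation invariant and comparable to a fixed plus proportional cost, and the nonnegative running cost need only satisfy a continuity condition. Let the discount rate be $\alpha$ and optimize the initial position. Then a noise $Z$ is no more expensive than Brownian motion for all such costs if and only if $\mathbb E[e^{\pm\sqrt{2\alpha}Z(1)}]\le e^{\alpha}$. This follows from a convolution criterion which compares any two noises. Under the long-term average criterion, with a growth condition on the running cost, the requirement becomes zero mean and variance at most one, and we bound the error of the Brownian model uniformly in the intervention cost. For the discounted quadratic problem started at the origin, Brownian motion is also the unique worst case in a class of symmetric unit-variance noises containing the subordinated Brownian motions.

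**Keywords:** Impulse control · Lévy processes · Infinite dimensional linear programming · Distribution-free bounds

## 1 Introduction

A Brownian model is often adopted because its impulse control problem can be solved, even though the real disturbance has jumps. One would then like to know whether the computed cost errs on the safe side. Helmes, Stockbridge and Zhu [9] solve the discounted Brownian problem with quadratic running cost by imbedding it in a linear program. They reduce that program by testing its constraint against just two functions,

$$\phi(x)=e^{-\kappa x},\qquad \psi(x)=e^{\kappa x},\qquad \kappa=\sqrt{2\alpha}.$$

Many other Lévy processes turn the discounted versions of $\phi$ and $\psi$ into martingales or supermartingales. This paper asks whether these two functions determine how such processes compare with Brownian motion.

They do. For noises of finite mean and the costs of Condition 1 below, we prove the following.

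- With the initial position optimized, a noise is no more expensive than Brownian motion for all costs exactly when both supermartingale properties hold (Theorem 4). Theorem 3 gives the corresponding criterion for any two noises.
- In the problem of [9] started at the origin, Brownian motion is strictly more expensive than every other symmetric noise of unit variance whose Lévy density is convex in the squared jump size (Theorem 11).
- Under the long-term average criterion and the growth requirement of Condition 13, a noise is no more expensive than Brownian motion for all costs exactly when it has zero mean and variance at most one (Theorem 15). For unit variance, Corollary 16 bounds the gap by jump moments alone when the running cost is quadratic, and by a jump moment and the Lipschitz constant when it is Lipschitz.

No structure of the optimal policy for the Lévy noise is needed.

Brownian problems are solved in [8–10]. For Lévy noise, [7] develops a solution technique and [13] gives a verification theorem for band policies. The closest comparison result known to us is [2], which places the value of a stopping problem with monotone reward and downward jumps between the values of two diffusion problems. An upper bound in terms of jump moments for a quadratic problem without fixed costs appears in [3], and rates of diffusion approximation for ergodic problems without impulses are obtained in [1]. We know of no earlier characterization of the noises that are cheaper for all costs. Theorem 3 is analogous to Blackwell's comparison of experiments [5] and its convolution form for translation experiments [15], while Theorem 15 is in the spirit of Kingman's bound for queues [11].

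A *noise* is a real Lévy process $Z$ with $Z(0)=0$ and $\mathbb E|Z(1)|<\infty$. Write $\mathbb E[e^{i\omega Z(t)}]=e^{-t\Psi_Z(\omega)}$. The generator is

$$A_Zf(x)=bf'(x)+\tfrac{\sigma^2}{2}f''(x)+\int[f(x+u)-f(x)-uf'(x)]\,\Pi(du),$$

where $b=\mathbb E[Z(1)]$ and $\int(u^2\wedge|u|)\,\Pi(du)<\infty$. Standard Brownian motion is denoted by $W$.

A policy $(\tau,Y)$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ of the augmented filtration $\{\mathcal F_t\}$ of $Z$, with $\tau_k\to\infty$ a.s., and $\mathcal F_{\tau_k}$-measurable impulses $Y_k$. The controlled process is

$$X(t)=x_0+Z(t)+\sum_k I_{\{\tau_k\le t\}}Y_k .$$

**Condition 1.** *The running cost $c_0:\mathbb R\to[0,\infty)$ is such that $\log(1+c_0)$ is uniformly continuous. An impulse from $y$ to $z$ costs $c_1(y,z)=\gamma(z-y)$, where $\gamma$ is Borel and*

$$k_1+k_2|u|\le\gamma(u)\le C(k_1+k_2|u|)$$

*for some $k_1>0$, $k_2\ge0$ and $C\ge1$.*

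This condition is assumed throughout. It allows $c_0(x)=|x|^p$ for $p>0$ and every nonnegative Lipschitz function. Neither convexity nor symmetry is required. The objective function is

$$J(\tau,Y;x_0)=\mathbb E\Big[\int_0^\infty e^{-\alpha s}c_0(X(s))\,ds+\sum_k I_{\{\tau_k<\infty\}}e^{-\alpha\tau_k}\gamma(Y_k)\Big].$$

Its infimum over policies is $V_Z(x_0)$, written $V_Z(x_0;c_0)$ when the running cost varies.

The *quadratic problem* has $c_0(x)=x^2$ and $\gamma(u)=k_1+k_2|u|$. For this problem write $\widehat V=V_W$ and

$$F(y,z)=\frac{k_1+k_2(y-z)-(y^2-z^2)/\alpha}{\cosh(\kappa y)-\cosh(\kappa z)},\qquad 0\le z<y.$$

We use the following facts from [9, Remark 4, Proposition 5, Theorems 6 and 10]. The policy which moves Brownian motion from $\pm y$ to $\pm z$ has cost

$$\frac{\alpha x_0^2+1}{\alpha^2}+F(y,z)\cosh(\kappa x_0),\qquad |x_0|\le y.\tag{1}$$

The function $F$ attains a negative minimum at some $(y_*,z_*)$, and for this pair (1) equals $\widehat V(x_0)$.

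Three properties of $V_Z$ will be needed. Put $Bf(y,z)=f(y)-f(z)$.

First, $V_Z$ is finite. Indeed, returning to $0$ whenever $|X|\ge1$ has finite cost, because the cycles after the first are i.i.d. with positive length and $\mathbb E[\sup_te^{-\alpha t}|Z(t)|]<\infty$. Adding an impulse at time $0$ shows that $BV_Z\le c_1$.

Second, there are numbers $\delta_\epsilon$, tending to $0$ with $\epsilon$, such that

$$c_0(x')\le(1+\delta_\epsilon)c_0(x)+\delta_\epsilon\qquad\text{whenever }|x-x'|\le\epsilon.\tag{2}$$

Thus $J(\tau,Y;x')\le(1+\delta_\epsilon)J(\tau,Y;x)+\delta_\epsilon/\alpha$ for every policy, and $V_Z$ is continuous.

Third, every bounded stopping time $S$ satisfies

$$V_Z(x)\le\mathbb E\Big[\int_0^Se^{-\alpha s}c_0(x+Z(s))\,ds+e^{-\alpha S}V_Z(x+Z(S))\Big].\tag{3}$$

To see this, wait until $S$ and then apply to $Z(S+\cdot)-Z(S)$ a policy which is $\epsilon$-optimal for the point of $\epsilon\mathbb Z$ nearest to $x+Z(S)$. The second property lets $\epsilon\to0$.

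## 2 Measure Formulation and Comparison of Noises

Let $\mathcal D$ consist of the smooth functions whose derivatives of all positive orders are bounded. Let $X_k=x_0+Z(\tau_k)+\sum_{j<k}Y_j$ be the position from which the $k$th impulse is made. For $h\in\mathcal D$ and a policy of finite cost, Dynkin's formula reads

$$
\begin{aligned}
h(x_0)=\mathbb E\Big[&e^{-\alpha t}h(X(t))+\int_0^te^{-\alpha s}(\alpha-A_Z)h(X(s))\,ds\\
&+\sum_kI_{\{\tau_k\le t\}}e^{-\alpha\tau_k}Bh(X_k,X_k+Y_k)\Big].
\end{aligned}\tag{4}
$$

The local martingale in Itô's formula is a martingale here, since $h'$ is bounded and $\int(u^2\wedge|u|)\,d\Pi<\infty$. As in [9,12], the discounted occupation measure $\mu_0$ and impulse measure $\mu_1$ of the policy are therefore feasible for

$$
\begin{cases}
\text{Min.}&\int c_0\,d\mu_0+\int c_1\,d\mu_1\\[2pt]
\text{S.t.}&\int(\alpha-A_Z)h\,d\mu_0+\int Bh\,d\mu_1=h(x_0)\quad\text{for all bounded }h\in\mathcal D.
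\end{cases}\tag{5}
$$

We work with the dual of (5). For a finite measure $M$ write $Mf(x)=\int f(x+u)\,M(du)$. A *mollifier* $\eta$ is a probability measure with a smooth, compactly supported density. If $f$ is continuous and $Bf\le c_1$, then

$$|f(y)-f(z)|\le C(k_1+k_2|y-z|),\tag{6}$$

and consequently $\eta f\in\mathcal D$. Call a continuous function $f$ *dual feasible for $Z$* if

$$Bf\le c_1\qquad\text{and}\qquad(\alpha-A_Z)\eta f\le\eta c_0\quad\text{for every mollifier }\eta.\tag{7}$$

Results of the following type are classical; see [4,6]. A proof is included to cover the present assumptions.

**Proposition 2.** *$V_Z$ is the largest function which is dual feasible for $Z$.*

*Proof.* Let $\rho$ be the exit time of $Z$ from $(-1,1)$. Take $S=t\wedge\rho$ in (3), apply $\eta$ in the variable $x$ and use Dynkin's formula. This gives

$$\mathbb E\int_0^{t\wedge\rho}e^{-\alpha s}\,[\eta c_0-(\alpha-A_Z)\eta V_Z](x+Z(s))\,ds\ge0 .$$

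Dividing by $t$ and letting $t\to0$ shows that $V_Z$ satisfies (7).

Now let $f$ be dual feasible and put $h=\eta f$, with $\eta$ supported in $[-\epsilon,\epsilon]$. Then $Bh\le c_1$, and (2) gives $(\alpha-A_Z)h\le(1+\delta_\epsilon)c_0+\delta_\epsilon$. For a policy of finite cost, (6) yields

$$|h(X(t))-h(x_0)|\le C\Big(k_1+k_2|Z(t)|+\sum_kI_{\{\tau_k\le t\}}\gamma(Y_k)\Big).$$

The discounted impulse costs are integrable, so dominated convergence shows that $\mathbb E[e^{-\alpha t}|h(X(t))|]\to0$. Hence (4) gives $h(x_0)\le(1+\delta_\epsilon)J(\tau,Y;x_0)+\delta_\epsilon/\alpha$. Let $\epsilon\to0$. □

Let $\zeta$ be an independent exponential time of rate $\alpha$. Denote the law of $Z(\zeta)$ by $U_Z$; its characteristic function is $\alpha/(\alpha+\Psi_Z)$. Suppose that a second noise $\tilde Z$ satisfies

$$U_{\tilde Z}=M*U_Z\qquad\text{for some probability measure }M.\tag{8}$$

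Then $M$ has a finite first moment and characteristic function $(\alpha+\Psi_Z)/(\alpha+\Psi_{\tilde Z})$. It follows that

$$(\alpha-A_Z)h=M(\alpha-A_{\tilde Z})h=(\alpha-A_{\tilde Z})Mh,\qquad h\in\mathcal D.\tag{9}$$

For compactly supported $h$, the first equality is Fourier inversion. For general $h$, apply it to $h\,\chi(\cdot/n)$ with a smooth cutoff $\chi$. These functions are dominated by $|h|$ and have uniformly bounded first and second derivatives, so dominated convergence applies. The second equality is Fubini's theorem.

Identity (9) has a direct meaning for the linear program. Let $(\mu_0,\mu_1)$ be feasible for $\tilde Z$ and use $Mh$ as the test function. One finds that the *same* occupation measure is feasible for $Z$, provided that the initial position and both ends of each impulse are shifted by an amount with law $M$. Such a shift leaves the cost of an impulse unchanged. The next theorem turns this observation into a comparison of values and shows that (8) is also necessary.

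Say that $Z$ is *cheaper* than $\tilde Z$ if $\inf_xV_Z(x)\le\inf_xV_{\tilde Z}(x)$ for all costs satisfying Condition 1.

**Theorem 3.** *A noise $Z$ is cheaper than a noise $\tilde Z$ if and only if (8) holds. In that case, for all costs satisfying Condition 1 and all $x$,*

$$\int V_Z(x+u;c_0)\,M(du)\ \le\ V_{\tilde Z}(x;c_0)\ \le\ V_Z(x;Mc_0),\tag{10}$$

*where the second inequality assumes that $Mc_0$ is finite.*

*Proof.* Assume (8). The function $MV_Z$ is finite and continuous by (6), and

$$B(MV_Z)(y,z)=\int BV_Z(y+u,z+u)\,M(du)\le c_1(y,z).$$

By (9) and Proposition 2,

$$(\alpha-A_{\tilde Z})\eta MV_Z=(\alpha-A_Z)\eta V_Z\le\eta c_0 .$$

Thus $MV_Z$ is dual feasible for $\tilde Z$. This proves the first inequality in (10), which implies that $Z$ is cheaper.

If $Mc_0$ is finite, it satisfies (2) and hence Condition 1. Using (9) again,

$$(\alpha-A_Z)\eta V_{\tilde Z}=M(\alpha-A_{\tilde Z})\eta V_{\tilde Z}\le\eta Mc_0 .$$

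So $V_{\tilde Z}$ is dual feasible for $Z$ with running cost $Mc_0$, which proves the second inequality.

Conversely, suppose that (8) fails. The set of all $M*U_Z$, with $M$ a probability measure, is convex. It is weakly closed, since tightness of $\{M_n*U_Z\}$ implies tightness of $\{M_n\}$. Bounded Lipschitz functions generate the weak topology on probability measures. The separation theorem therefore provides such a function $c_0$, nonnegative after adding a constant, with

$$U_{\tilde Z}c_0(0)<\inf_xU_Zc_0(x).$$

Choose $\gamma\equiv k_1>\sup c_0/\alpha$. A single impulse then costs more than all future running costs, so it is optimal never to intervene. Hence $V_Z=U_Zc_0/\alpha$ and $V_{\tilde Z}=U_{\tilde Z}c_0/\alpha$, and $Z$ is not cheaper. □

### 2.1 Comparison with Standard Brownian Motion

The density of $U_W$ is

$$q(x)=\tfrac{\kappa}{2}e^{-\kappa|x|}=\tfrac{\kappa}{2}\min\{\phi(x),\psi(x)\}.$$

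Because a minimum of excessive functions is excessive, (8) reduces to two numerical inequalities.

**Theorem 4.** *A noise $Z$ is cheaper than $W$ if and only if*

$$\mathbb E[\phi(Z(1))]\le e^{\alpha}\qquad\text{and}\qquad\mathbb E[\psi(Z(1))]\le e^{\alpha}.\tag{11}$$

*In that case (10) holds with $\tilde Z=W$, and $M$ has characteristic function $(\alpha+\Psi_Z(\omega))/(\alpha+\omega^2/2)$.*

*Proof.* Assume (11). Then $e^{-\alpha t}\mathbb E[\phi(x-Z(t))]\le\phi(x)$, and likewise for $\psi$. Therefore $e^{-\alpha t}\mathbb E[q(x-Z(t))]\le q(x)$, so

$$q_t(x)=\frac{q(x)-e^{-\alpha t}\,\mathbb E[q(x-Z(t))]}{1-e^{-\alpha t}}$$

is a probability density. As $t\to0$, its characteristic function satisfies

$$\frac{\alpha}{\alpha+\omega^2/2}\cdot\frac{1-e^{-t(\alpha+\Psi_Z(\omega))}}{1-e^{-\alpha t}}\ \longrightarrow\ \frac{\alpha+\Psi_Z(\omega)}{\alpha+\omega^2/2}.$$

By Lévy's continuity theorem the limit is the characteristic function of a probability measure $M$. This measure satisfies $U_W=M*U_Z$, and Theorem 3 applies.

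Conversely, if $Z$ is cheaper, then $U_W=M*U_Z$. For $|\theta|<\kappa$ we have $\mathbb E[e^{\theta W(\zeta)}]<\infty$, and hence $\mathbb E[e^{\theta Z(\zeta)}]<\infty$. This means that $\mathbb E[e^{\theta Z(1)}]<e^\alpha$. Fatou's lemma gives (11) as $\theta\to\pm\kappa$. □

The explicit solution of [9] thus gives bounds for every noise satisfying (11).

**Corollary 5.** *In the quadratic problem, every noise satisfying (11) has*

$$\inf_xV_Z(x)\le\widehat V(0)=\alpha^{-2}+F(y_*,z_*).$$

*If in addition $Z(1)$ has mean zero and variance $v$, then $V_Z(x)\ge\widehat V(x)-(1-v)/\alpha^2$ for all $x$.*

*Proof.* The first claim follows from (10) at $x=0$. For the second, (8) shows that $M$ has mean zero and variance $(1-v)/\alpha$. Hence $Mc_0=c_0+(1-v)/\alpha$ in (10). □

**Remark 6.** *The shift of the initial position in (10) cannot be omitted, even for $Z\equiv0$. Consider the quadratic problem with $k_2=0$ and $x=\sqrt{\alpha k_1}$. Without noise, every policy started at $x$ costs at least $k_1$. On the other hand, (1) with $y=x+1/\kappa$ and $z=0$ gives*

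$$\widehat V(x)\le k_1+\alpha^{-2}(1-\kappa x/e),$$

*which is smaller than $k_1$ when $2\alpha^2k_1>e^2$.*

**Remark 7.** *The proof of Theorem 4 also applies to $\tilde Z(t)=mt+sW(t)$ with $s>0$. Let $\theta_-<0<\theta_+$ solve $m\theta+s^2\theta^2/2=\alpha$. The density of $U_{\tilde Z}$ is proportional to $\min\{e^{-\theta_-x},e^{-\theta_+x}\}$, and (11) becomes $\mathbb E[e^{\theta_\pm Z(1)}]\le e^\alpha$.*

### 2.2 Noises of Unit Variance

A Brownian model is commonly fitted by matching the variance $v$ of $Z(1)$. Under (11),

$$2\alpha\ge\log\mathbb E[\phi(Z(1))]+\log\mathbb E[\psi(Z(1))]=\sigma^2\kappa^2+2\int(\cosh(\kappa u)-1)\,\Pi(du)\ge2\alpha v,$$

and the last inequality is strict when $\Pi\ne0$. So every noise of unit variance other than $W$ is more expensive than $W$ for *some* costs. This section shows that, for a large class of noises started at the origin, the costs of [9] are not among them.

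For a noise with mean zero and finite variance $v$, define the measure

$$T=\sigma^2\delta_0+\int\!\!\int_0^12(1-r)\,u^2\,\delta_{ru}\,dr\,\Pi(du),\tag{12}$$

in which $\delta_0$ and $\delta_{ru}$ are point masses. Its total mass is $v$. Taylor's formula gives $A_Zh=\frac12Th''$ for $h\in\mathcal D$. The same construction appears in Stein's method for the Laplace law [14].

**Lemma 8.** *Let $Z$ have mean zero and variance $v\le1$. Let $f$ be continuous with $Bf\le c_1$, and put*

$$f^T(x)=f(0)+\int[f(x+u)-f(u)]\,T(du).$$

*Then $f^T$ is continuous, $Bf^T\le c_1$, and for every mollifier $\eta$,*

$$A_W\eta f^T=A_Z\eta f=TA_W\eta f.$$

*Proof.* By (6) the integrand is bounded by $C(k_1+k_2|x|)$, so $f^T$ is finite and continuous. Translation invariance of $c_1$ gives $Bf^T\le vc_1\le c_1$. Differentiation under the integral gives $(\eta f^T)''=T(\eta f)''$. □

This transformation handles the generator in (7) but alters the term $\alpha f$. It preserves dual feasibility whenever $f^T\le f$, and we obtain this inequality from a concavity property.

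Let $\mathcal K$ be the class of functions $f(x)=G(x^2)$ with $G:[0,\infty)\to[0,\infty)$ continuous and concave. Such a function $G$ is nondecreasing and $G(s)/s$ is nonincreasing. Members of $\mathcal K$ therefore grow at most quadratically and are running costs in the sense of Condition 1. The class is closed under infima, since an infimum of such functions $G$ is concave, nondecreasing and upper semicontinuous.

**Condition 9.** *The noise $Z$ is symmetric, $\mathbb E[Z(1)^2]=1$, and $\Pi(du)=n(u^2)\,du$ with $n$ convex on $(0,\infty)$.*

The condition holds for $W$ time-changed by any independent subordinator of mean one, because the Lévy density is then a mixture of centered Gaussian densities. Examples are the symmetric variance gamma and normal inverse Gaussian processes of unit variance.

**Lemma 10.** *Assume Condition 9, $c_0\in\mathcal K$ and $\gamma(u)=k_1+k_2|u|$. Then $V_Z\in\mathcal K$.*

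*Proof.* We first show that $P_tf(x)=\mathbb E[f(x+Z(t))]$ maps $\mathcal K$ into itself.

Put $p_a(x)=(a^2-x^2)_+$ for $a>0$. Then $\pi p_a$ is the one-dimensional marginal of the indicator of the centered ball of radius $a$ in $\mathbb R^3$. The convolution of two such indicators is radial and nonincreasing, so it is a mixture of indicators of centered balls. Taking marginals shows that $p_a*p_{a'}$ is a mixture of functions $p_r$. In particular it is convex in $x^2$.

Every member of $\mathcal K$ is a nonnegative mixture of $1$, $x^2$ and the functions $x^2\wedge a^2=a^2-p_a(x)$. Consequently $\mathcal K$ is preserved by convolution with any probability density of finite variance which is a mixture of the $p_a$.

Every integrable density which is convex in $x^2$, in particular a centered Gaussian density, is such a mixture. In the same way $n(u^2)=\int p_a(u)\,\nu(da)$ for some measure $\nu$, and finite variance gives $\int a^5\,\nu(da)<\infty$. Restricting $\nu$ to $a>\epsilon$ therefore produces a finite Lévy measure. The corresponding process is a multiple of Brownian motion plus a compound Poisson process, so its transition operators preserve $\mathcal K$. On a common probability space it converges to $Z$ in $L^2$ at each time as $\epsilon\to0$. Thus $P_t\mathcal K\subset\mathcal K$.

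Now let $f\in\mathcal K$ be the infimum of all members of $\mathcal K$ which dominate $V_Z$. One such member is $V_Z(0)+k_1+k_2|x|$. For $0\le r\le1$ and $t>0$, the functions

$$k_1+k_2(1-r)|x|+f(rx)\qquad\text{and}\qquad\int_0^te^{-\alpha s}P_sc_0(x)\,ds+e^{-\alpha t}P_tf(x)$$

belong to $\mathcal K$. They dominate $V_Z$, by $BV_Z\le c_1$ and (3) respectively, and hence they dominate $f$.

Since $f$ is even and nondecreasing in $|x|$, the first domination gives $Bf\le c_1$. In the second, apply $\eta$, subtract $\eta f$, divide by $t$ and let $t\to0$. This gives $(\alpha-A_Z)\eta f\le\eta c_0$; the limit is justified because $c_0$ grows at most quadratically and $\mathbb E[Z(t)^2]=t$. So $f$ is dual feasible, and Proposition 2 gives $f=V_Z$. □

**Theorem 11.** *Assume Condition 9, $c_0\in\mathcal K$ and $\gamma(u)=k_1+k_2|u|$. Then $V_Z(0)\le V_W(0)$. In the quadratic problem,*

$$V_Z(0)\le\alpha^{-2}+F(y_*,z_*),$$

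*with equality only when $Z$ is a standard Brownian motion.*

*Proof.* By Lemma 10 we may write $f(x)=V_Z(x)=G(x^2)$ with $G$ concave. The measure $T$ is a symmetric probability measure. Using concavity twice,

$$
\begin{aligned}
f^T(x)&=G(0)+\int\big[\tfrac12G((x+u)^2)+\tfrac12G((x-u)^2)-G(u^2)\big]\,T(du)\\
&\le G(0)+\int[G(x^2+u^2)-G(u^2)]\,T(du)\ \le\ G(x^2)=f(x).
\end{aligned}\tag{13}
$$

Lemma 8 then gives

$$(\alpha-A_W)\eta f^T\le\eta c_0-\alpha\,\eta(f-f^T)\le\eta c_0.\tag{14}$$

Thus $f^T$ is dual feasible for $W$, and $V_Z(0)=f^T(0)\le V_W(0)$.

In the quadratic problem, put $w=\widehat V-f^T\ge0$. By (1), $(\alpha-A_W)\widehat V=c_0$ on $(-y_*,y_*)$. Fix $0<r<y_*$ and let $\rho_r$ be the exit time of $W$ from $(-r,r)$. Apply Dynkin's formula to $\eta w$, use (14) and shrink the support of $\eta$ to the origin. The result is

$$w(0)\ge\frac{w(r)+w(-r)}{2\cosh(\kappa r)}+\mathbb E\int_0^{\rho_r}\alpha e^{-\alpha s}(f-f^T)(W(s))\,ds.$$

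If $w(0)=0$, both terms on the right vanish for every such $r$. Hence $\widehat V=f^T=f$ on $(-y_*,y_*)$.

Suppose also that $\Pi\ne0$, so that $T\ne\delta_0$. Fix $0<x<y_*$. Equality in (13) gives $G(x^2+u^2)-G(u^2)=G(x^2)-G(0)$ for some $u\ne0$. Since $G'$ is nonincreasing, $G$ must be affine on $[0,x^2]$. Then $\widehat V$ is a quadratic polynomial near $0$, which contradicts (1) because $F(y_*,z_*)<0$. □

**Remark 12.** *Theorem 11 does not extend to all initial positions. Let $Z$ be compound Poisson with rate $H^{-2}$ and $N(0,H^2)$ jumps, so that Condition 9 holds. In the setting of Remark 6, the costs incurred before the first jump give $V_Z(x)\ge k_1\alpha/(\alpha+H^{-2})$, which exceeds $\widehat V(x)$ for large $H$. We do not know whether $V_Z(0)\le\widehat V(0)$ holds for every noise of mean zero and unit variance.*

### 2.3 Long-Term Average Criterion

Without discounting the term $\alpha f$ disappears, and Lemma 8 applies with no assumption on the shape of the jumps. Let

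$$J_t=\mathbb E\Big[\int_0^tc_0(X(s))\,ds+\sum_kI_{\{\tau_k\le t\}}\gamma(Y_k)\Big].$$

Denote by $\lambda_Z$, or $\lambda_Z(c_0)$, the infimum over policies of $\limsup_{t\to\infty}J_t/t$. It does not depend on $x_0$.

**Condition 13.** *Either $k_2=0$ or $\liminf_{|x|\to\infty}c_0(x)/|x|>0$.*

Under this condition there is a constant $K$ with $\gamma(\pm x)\le K(1+c_0(x))$ for all $x$.

**Proposition 14.** *Under Conditions 1 and 13, $\lambda_Z$ is finite. It equals the supremum of the numbers $\lambda$ for which some continuous $f$ satisfies*

$$Bf\le c_1\qquad\text{and}\qquad\lambda-A_Z\eta f\le\eta c_0\quad\text{for every mollifier }\eta.\tag{15}$$

*Proof.* Let $(\lambda,f)$ satisfy (15), and put $h=\eta f$ with $\eta$ supported in $[-\epsilon,\epsilon]$. For a policy of finite average cost, (4) with $\alpha=0$ gives

$$(\lambda-\delta_\epsilon)t\le(1+\delta_\epsilon)J_t+\mathbb E[h(X(t))]-h(x_0).$$

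We have $|h|\le|h(0)|+K(1+c_0)$, and $\mathbb E[c_0(X(t))]$ is bounded along some sequence $t\to\infty$. Dividing by $t$ along this sequence and then letting $\epsilon\to0$ shows that $\lambda\le\lambda_Z$.

For the reverse inequality, take a policy started at $0$ with finite discounted cost $J$. Then

$$\int_0^\infty\alpha e^{-\alpha t}\big(J_t+\mathbb E[\gamma(-X(t))]\big)\,dt\le J+K(1+\alpha J).$$

Since $\int_0^\infty\alpha e^{-\alpha t}t\,dt=1/\alpha$, some $t>0$ satisfies

$$J_t+\mathbb E[\gamma(-X(t))]\le\alpha t\,[J+K(1+\alpha J)].$$

Follow the policy until time $t$, return to $0$ and repeat. Writing $\beta=1+\alpha K$ and optimizing over the original policy, we obtain

$$\lambda_Z\le\beta\alpha V_Z(0)+\alpha K.\tag{16}$$

Moreover, $V_Z\ge V_Z(0)-K(1+c_0)$. By Proposition 2, (15) therefore holds with $f=V_Z/\beta$ and $\lambda=(\alpha V_Z(0)-\alpha K)/\beta$. By (16), the lower limit of these numbers as $\alpha\to0$ is at least $\lambda_Z$. □

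We recall the Brownian calculation for $c_0(x)=x^2$; compare [10]. A cycle of the policy which moves the process from $\pm y$ to $\pm z$ has mean length $y^2-z^2$ and mean running cost $(y^4-z^4)/6$. In the quadratic problem its average cost is thus

$$\frac{y^2+z^2}{6}+\frac{k_1+k_2(y-z)}{y^2-z^2}.\tag{17}$$

Next, for $v>0$ and $y^4=6vk_1$, the $C^1$ function $f(x)=-k_1(1-x^2/y^2)_+^2$ satisfies

$$Bf\le k_1\qquad\text{and}\qquad\tfrac v2f''(x)\ge\sqrt{2vk_1/3}-x^2\quad\text{a.e.}\tag{18}$$

Taking $z=0$ in (17) and $v=1$ in (18) shows that $\lambda_W=\sqrt{2k_1/3}$ when $\gamma\equiv k_1$.

**Theorem 15.** *For a noise $Z$ the following are equivalent.*

(a) *$\lambda_Z\le\lambda_W$ for all costs satisfying Conditions 1 and 13.*

(b) *$\lambda_Z\le\lambda_W$ for $c_0(x)=x^2$ and $\gamma\equiv k_1$, for every $k_1>0$.*

(c) *$Z(1)$ has mean zero and variance at most one.*

*If the mean is zero and the variance is one, then for all costs in (a) with $Tc_0$ finite,*

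$$\lambda_Z(c_0)\le\lambda_W(c_0)\le\lambda_Z(Tc_0).\tag{19}$$

*Proof.* Assume (c). If $(\lambda,f)$ satisfies (15) for $Z$, then by Lemma 8 the pair $(\lambda,f^T)$ satisfies (15) for $W$. Proposition 14 gives (a).

When the variance is one, $T$ is a probability measure and $Tc_0$, if finite, inherits Conditions 1 and 13. If $(\lambda,f)$ satisfies (15) for $W$, then

$$\lambda-A_Z\eta f=T(\lambda-A_W\eta f)\le\eta Tc_0.$$

This proves the second inequality in (19).

Clearly (a) implies (b), so assume (b). Fix $\omega$ with $\Psi:=\Psi_Z(\omega)\ne0$, and put

$$k_1=\frac{4}{\omega^2|\Psi|},\qquad f(x)=-\frac{k_1}{2}\operatorname{Re}\big(e^{i\omega x}\,\overline\Psi/|\Psi|\big).$$

Then $Bf\le k_1$ and $A_Zf(x)=2\omega^{-2}\cos(\omega x)\ge2\omega^{-2}-x^2$. Hence $2\omega^{-2}\le\lambda_Z\le\sqrt{2k_1/3}$, which says that $|\Psi_Z(\omega)|\le2\omega^2/3$. Since this holds for all $\omega$, the mean is zero and the variance $v$ is finite.

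It remains to show that $v\le1$, and we may assume $v>0$. Let $h$ be the function in (18) with $k_1=1$, smoothed by a symmetric mollifier supported in $[-\epsilon,\epsilon]$. Put $h_R(x)=R^4h(x/R)$, so that $Bh_R\le R^4$. The function $h''$ is bounded and uniformly continuous, and $T$ has mass $v$. Therefore

$$A_Zh_R(x)=\frac{R^2}{2}\int h''\Big(\frac{x+u}{R}\Big)T(du)\ge R^2\big(\sqrt{2v/3}-\epsilon^2-o(1)\big)-x^2,$$

uniformly in $x$ as $R\to\infty$. Proposition 14 and (b) with $k_1=R^4$ give $\sqrt{2v/3}-\epsilon^2\le\sqrt{2/3}$. Letting $\epsilon\to0$ proves (c). □

In particular, the minimum of (17) bounds the optimal average cost of the quadratic problem for every noise of mean zero and unit variance. The right-hand side of (19) measures how conservative the Brownian value is.

**Corollary 16.** *Assume Conditions 1 and 13, and let $Z(1)$ have mean zero and variance one. If $c_0$ is Lipschitz with constant $L$, then*

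$$0\le\lambda_W-\lambda_Z\le\frac L3\int|u|^3\,\Pi(du).$$

*If $c_0(x)=x^2$ and $m_4<\infty$, where $m_j=\int u^j\,\Pi(du)$, then*

$$0\le\lambda_W-\lambda_Z\le\frac{m_4}{6}-\frac{m_3^2}{9}.\tag{20}$$

*Neither bound depends on the impulse cost. The upper bound in (20) is attained by the simple symmetric random walk with jump rate one and $\gamma\equiv N^4/6$, for every positive integer $N$.*

*Proof.* From (12),

$$\int|u|\,dT=\tfrac13\int|u|^3\,d\Pi,\qquad\int u\,dT=\frac{m_3}{3},\qquad\int u^2\,dT=\frac{m_4}{6}.$$

In the Lipschitz case $Tc_0\le c_0+L\int|u|\,dT$. In the quadratic case

$$Tc_0(x)=(x+m_3/3)^2+m_4/6-m_3^2/9 .$$

Translating the running cost does not change $\lambda_Z$, so both bounds follow from Theorem 15.

For the random walk, $m_3=0$ and $m_4=1$. Consider the policy which returns to $0$ from $\pm N$. In each cycle it spends mean time $N-|j|$ at each site $j$ with $|j|<N$. A cycle thus has mean length $N^2$ and mean running cost $N^2(N^2-1)/6$. The average cost is

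$$\frac{N^2-1}{6}+\frac{N^2}{6}=\frac{N^2}{3}-\frac16 ,$$

whereas $\lambda_W=N^2/3$. Hence $\lambda_W-\lambda_Z\ge1/6$, and equality holds in (20). □
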